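# Causal Lifting Without Automorphisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal lifting predicts the outcome of an intervention on a pair of nodes from interventions on pairs symmetric to it. It allows path-dependent link formation, but typical graphs have almost no symmetric pairs. We show that none are needed. Suppose that each observed link has a fixed chance, however small, of lapsing before the intervention takes effect, and that the outcome is any function of the surviving graph that ignores node identifiers. Then a number of interventions *independent of the size of the graph* suffices to predict nearly as well as an oracle who knows that function. We assume no locality, smoothness or parametric form. The graph may come from any sparse process on $n$ nodes whose entropy is within $O(n)$ of the maximum, including block models and preferential attachment.

The reason is a factor theorem. The counterfactual link matrices of all such mechanisms are close to matrices of bounded rank, and they all have the same factors. These factors can be computed, before any intervention, from an associational link predictor. A single learner serves every such process that can be described in $o(n)$ bits.

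## 1 Introduction

When Spearman explained a table of successes and failures by a few common factors, he left open whether the factors were innate or acquired [1]. The question returns in every network. A factor model treats links as the expression of traits that the nodes have always had. In a path-dependent model links cause later links, and there is no evident reason why a few numbers per node should describe the response to an intervention.

Cotta, Bevilacqua, Ahmed and Ribeiro [2] proposed symmetry as a replacement for factors. If the link mechanism ignores identifiers, two pairs related by an automorphism respond alike to a *probe*, such as a friendship recommendation. They call this causal lifting. They also point out its main obstacle: random and real graphs are nearly asymmetric. To generalize across orbits they rely on the shared parameters of an embedding. Some such hypothesis is unavoidable in their setting, because on an asymmetric graph an identifier-free mechanism can assign any outcome to any pair.

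We show that the obstacle disappears when the graph changes slightly between observation and outcome. This time gap is assumed to be ignorable in [2], where handling it is left to future work. Suppose instead that each friendship goes stale with probability one in a thousand. On a sufficiently random graph, no mechanism can then recognize typical individuals by their place in the graph. What it can recognize turns out to have bounded dimension. Common factors thus reappear as a consequence of symmetry and noise.

**Task setup.** We observe one graph, probe $M$ random pairs, and predict what would have happened had we probed another pair. We compete with an oracle who sees the graph and knows the mechanism.

**Contributions.** We construct one embedding of bounded dimension in which every identifier-free mechanism is approximately linear. Linear regression on a bounded number of probes then solves the task.

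### A Family of Causal Link Prediction Tasks with a Time Gap

The nodes are $[n]=\{1,\dots,n\}$, and each has an observed attribute. The observed graph is a random list
$$G=(e_1,\dots,e_m)\in([n]^2)^m$$
with law $P$. We treat $m$ and the attributes as fixed; if they are random, we condition on them. An unordered or undirected graph is listed in random order with random orientations. For $S\subseteq[m]$, let $G_S$ be the corresponding sublist. A *$\rho$-thinning* keeps each link independently with probability $\rho$.

Let $Y_{uv}\in\{0,1\}$ be the outcome that a probe of $(u,v)$ would have. Given $G$, the query $(u_0,v_0)$ and the probes $(u_1,v_1),\dots,(u_M,v_M)$ are drawn from a policy $\mu_G$, independently of each other and of the outcomes. The learner sees $G$, these pairs and the $M$ probe outcomes, and returns a prediction $\hat Y$. Its *excess risk* is
$$\mathbb E(\hat Y-Y_{u_0v_0})^2-\mathbb E\big(\mathbb E[Y_{u_0v_0}\mid G,u_0,v_0]-Y_{u_0v_0}\big)^2 .$$

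**Challenges.**

1. No two pairs need be isomorphic.
2. The mechanism may read the whole graph, so pairs with identical neighborhoods may respond differently.
3. Path dependence makes $P$ far from a product measure, so Fourier analysis of the graph is unavailable.

**Outline of contributions.**

A. All identifier-free mechanisms share a bounded set of factors, computable from an approximate model of the observational law (Theorem 1).

B. A bounded number of probes suffices (Theorem 2), even when the generating process is unknown, provided it has a short description (Corollary 1).

C. The results extend to triadic closure on a bounded-degree backbone (Theorem 3).

D. They fail without the time gap, without anonymity, or without the entropy bound (Proposition 2).

## 2 Existing Literature

**Identification by symmetry.** Lifting in [2] is exact within an orbit. Relational causal models [3] and the framework of Rabel and Runge [4] identify effects from mechanisms that are repeated across units. Here every pair may have the entire graph as its input, and no input need occur twice.

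**Causal inference on networks.** Auerbach and Tabord-Meehan [5] assume that responses are continuous in the local topology. Leung [6] assumes that interference decays with distance. Dano, Graham and Sbai Sassi [7] separate path dependence from heterogeneity in a parametric model. Our assumptions do not imply locality. For example, they allow a mechanism that recovers the two communities of a symmetric block model [8] and links nodes in the same community.

**Factor models and pretraining.** Low rank is usually derived from assumed latent variables [9]. Srinivasan and Ribeiro [10] show that random node embeddings can express every structural representation, without a dimension bound independent of $n$. HaoChen et al. [11] prove downstream guarantees for self-supervised features under spectral hypotheses on the data. Chen, Wang and He [12] prove that masked link prediction supports linear community detection in a block model. Theorem 1 covers all anonymous tasks at once, with no latent-variable or spectral hypothesis.

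**Sources of the techniques.** For product measures, Friedgut [13] used the fact that a symmetric function of a graph has boundedly many distinct low-degree Fourier coefficients. That observation handles Erdős–Rényi graphs with uniform probes, and it is the closest precursor we know. Measuring graph entropy at order $n$ follows Bordenave and Caputo [14]. Our proofs also borrow the area theorem of coding theory [15], Doeblin's splitting of a Markov operator, the iteration behind $L^2$ boosting [16], and the induction behind the Lovász local lemma [17].

## 3 Interventional Lifting on Asymmetric Graphs

### 3.1 A family of causal models for sparse graphs

Let $Q$ be the uniform law on $([n]^2)^m$.

**Definition 1 (Entropy deficit).** The deficit of $P$ is $\mathrm{KL}(P\|Q)=2m\log n-\mathrm{Ent}(P)$.

A link carries up to $2\log n$ nats. A deficit of $O(n)$ lets history and hidden traits control a bounded number of them per link, in any way.

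**Proposition 1.** *Let $m\le\kappa n$. After a random shuffle of links and identifiers, each of the following processes has deficit $O_\kappa(n)$.*

1. *Given the past and any hidden variables, each link falls on any specified pair with probability at most $\kappa/n^2$.*
2. *There are $\lfloor\kappa n\rfloor$ independent uniform meetings, and an arbitrary rule that sees all of them turns $m$ into links.*
3. *The graph is a configuration model whose degrees satisfy $\sum_v d_v\log d_v\le\kappa n$.*
4. *Node $t=1,\dots,n$ sends $k$ links, each to a node $y\le t$ with conditional probability at most $\kappa(1+\deg y)/t$, and the final degrees satisfy $\mathbb E\sum_v d_v\log d_v\le\kappa n$.*

The first item includes sparse block models and bounded graphons. The last includes the Barabási–Albert model, whose degrees have bounded average moments of every order below two [18, Chapter 8].

### 3.2 Sufficient assumptions for lifting

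Fix integers $C,r\ge1$ and $\rho\in(0,1)$.

**Assumption 1 (Sparsity and entropy).** There are $m\le Cn$ links and at most $C$ attribute values, and the deficit of $P$ is at most $Cn$.

**Assumption 2 (Anonymity).** The mechanism is a function $f(H,u,v)\in[0,1]$ of a list $H$ and a pair. It ignores the order of the list, and $f(\pi H,\pi u,\pi v)=f(H,u,v)$ for every attribute-preserving permutation $\pi$ of the nodes.

**Assumption 3 (Time gap).** With $G_S$ a $\rho$-thinning of $G$,
$$\mathbb E[Y_{uv}\mid G]=h_f(u,v):=\mathbb E[f(G_S,u,v)\mid G].$$

Assumption 2 combines the time exchangeability, non-link ignorability and identifier exchangeability of [2]. The function $f$ may depend on $n$ and $P$, but it is fixed before $G$ is drawn. Any anonymous evolution of the surviving graph, however long and path-dependent, can be absorbed into $f$.

Assumption 3 replaces time gap ignorability. If the gap is nearly ignorable, so that $f(G_S,\cdot)$ is close to $f(G,\cdot)$ in mean square, then $h_f$ is close to $f(G,\cdot)$ too. The results below then also describe the mechanism without a gap.

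As in [2], probes do not interfere: $Y_{uv}$ does not depend on which other pairs are probed. The outcomes may otherwise be arbitrarily dependent.

### 3.3 All anonymous mechanisms share a bounded set of factors

We measure error under two distributions on pairs. The first, $\nu_{\rm all}$, is uniform. The second, $\nu_{\rm near}$, picks a uniform node $u$ and then a uniform node within distance $r$ of $u$ in $G$. It covers friend-of-friend recommendations, which have negligible weight under $\nu_{\rm all}$. Write $\|\cdot\|_{\rm all}$ and $\|\cdot\|_{\rm near}$ for the two $L^2$ norms.

A *model* is any law $\hat P$ on lists of $m$ links. It is purely associational.

**Theorem 1 (Common factors).** *For every $\varepsilon>0$ there are $d\in\mathbb N$ and $\eta>0$, depending only on $C,r,\rho,\varepsilon$, with the following property. A randomized procedure maps $(G,\hat P)$ to a node embedding $\Theta\in\mathbb R^{n\times d}$ and a pairwise embedding $\Gamma:[n]^2\to\mathbb R^d$. If Assumption 1 holds and $\mathrm{KL}(P\|\hat P)\le\eta n$, then for every anonymous $f$,*
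$$\mathbb E\min_{W\in\mathbb R^{d\times d}}\|h_f-\Theta W\Theta^{\top}\|_{\rm all}^2\le\varepsilon,\qquad
\mathbb E\min_{\beta\in\mathbb R^d}\|h_f-\langle\beta,\Gamma\rangle\|_{\rm near}^2\le\varepsilon .$$

The dimension does not depend on $n$, and the embeddings do not depend on $f$. The error is entrywise mean square, which is stronger than the cut-norm error of a regularity lemma. The model may be wrong by $\eta$ nats per node, so it may be almost singular to $P$.

There is no conflict with the bias of structural node embeddings proved in [2], since $\Theta$ is random and may separate isomorphic nodes.

### 3.4 A bounded number of probes suffices

**Theorem 2 (Lifting without automorphisms).** *For all $\kappa,\varepsilon>0$ there are $M$ and $\eta>0$, depending only on $C,r,\rho,\kappa,\varepsilon$, and a learner that uses $\hat P$ and $M$ probes, with the following property. Under Assumptions 1–3, if $\mathrm{KL}(P\|\hat P)\le\eta n$ and $\mu_G\le\kappa(\nu_{\rm all}+\nu_{\rm near})$, its excess risk is at most $\varepsilon$.*

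Suppose that the outcomes are independent given $G$, as under the independent exogenous noise of [2]. Then $h_f(u_0,v_0)$ is the counterfactual probability of an unprobed link given the graph and all the probes. Theorem 2 estimates this probability in mean square.

The learner need not be told the process. Fix a prefix-free language in which a binary string $a$ describes a law $P_a$, for instance as a sampling program that is given $n$, $m$ and the attributes.

**Corollary 1 (One learner for all short descriptions).** *A single learner, given no model, has the guarantee of Theorem 2 whenever the other hypotheses hold and*
$$\min_a\{|a|\log2+\mathrm{KL}(P\|P_a)\}\le\eta n .$$

Hidden traits and the random history cost nothing here, because the program samples them. So for large $n$ the corollary covers every fixed program satisfying Assumption 1, even one with $o(n/\log n)$ unknown parameters of $O(\log n)$ bits each. The mechanism $f$ need not have a short description.

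### 3.5 Triadic closure preserves lifting

A link that closes a triangle is highly predictable, so clustered graphs can violate Assumption 1. The following extension covers a bounded number of rounds of closure. The rule that selects which triangles to close is arbitrary, and the observed links still lapse independently.

**Theorem 3.** *Let $G$ be jointly distributed with a hidden simple graph $B$ satisfying Assumption 1. Suppose that both have maximum degree at most $C$, and that every link of $G$ joins distinct nodes at distance at most $C$ in $B$. Then the conclusions of Theorems 1 and 2 hold for $G$, with the joint law of $(B,G)$ supplied in place of $\hat P$.*

### 3.6 None of the three assumptions can be dropped

**Proposition 2.** *Let the policy be uniform, and consider any learner, even one that knows $P$.*

1. *Let $\rho=1$ and let $G$ be a random cubic graph, which satisfies Assumption 1. Some anonymous mechanism forces excess risk at least $\frac14(1-M/n^2)-o(1)$.*
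2. *Without anonymity, the same bound holds for every $\rho$ and $P$.*
3. *Under Assumptions 1–3, excess risk below $\rho^2/10$ requires $M\ge e^{\Omega(C)}$ as $C\to\infty$.*

An arbitrarily small fixed lapse probability therefore reduces the number of probes from order $n^2$ to a constant.

## 4 Graph Embeddings from an Associational Link Predictor

### 4.1 The factors are obtained by rewiring neighborhoods

The procedure has parameters $\sigma,L,D,k,A,d_0,q$, which are chosen in Appendix B. Put $b=(D+1)^{r+L+1}$.

**Mask.** Draw $s$ uniformly from $[1-\sigma,1]$ and let $H=G_S$ be an $s$-thinning. Independently draw a level $\ell$ uniformly from $\{r+1,\dots,r+L\}$. Each link of $H$ has two *slots*, each holding an endpoint. Let $\hat p_j$ be the conditional law, under the marginal $\hat P_S$, of the node in slot $j$ given all other slots of $H$. Take it uniform when it is undefined. This masked link predictor is our only use of $\hat P$.

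**Cut.** Let $U(u)$ be the set of nodes within distance $\ell$ of $u$ in $H$. Let $\mathcal L(u)$ be the set of indices of the links touching $U(u)$. Call $u$ *tame* if every node of $U(u)$ has degree at most $D$ in $H$.

The *boundary slots* of $u$ are the slots of $\mathcal L(u)$ that hold a node outside $U(u)$. Let there be $N$ of them, with contents $w_u\in[n]^N$. For any $w\in[n]^N$, let $H^{u,w}$ be $H$ with these contents replaced by $w$.

For tame $u$, number the nodes of $U(u)$ starting with $u$, and number the links of $\mathcal L(u)$. This also orders the boundary slots. The *shape* of $u$ records the attributes of the numbered nodes and, for each slot of each numbered link, either the number of its node or the fact that it is a boundary slot. The number of possible shapes is at most some $\chi=\chi(b,C)$.

**Rewire.** For tame $u$, put $\Omega=[n]\setminus U(u)$. Let $\hat T_j$ be the sub-Markov kernel on $\Omega^N$ that replaces coordinate $j$ of $w$ by $y\in\Omega$ with weight $\min\{\hat p_j(y),A/n\}$, where $\hat p_j$ is evaluated at $H^{u,w}$. Put $t=3Nk$ and $J=8^k$, and define
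$$\hat T=\frac1N\sum_j\hat T_j,\qquad
\hat Z=N^{-t}\!\!\sum_{\substack{j_1,\dots,j_t\\ \{j_1,\dots,j_t\}=[N]}}\!\!\hat T_{j_1}\cdots\hat T_{j_t},\qquad
\hat K=\sum_{i=0}^{J-1}(I-\hat T^t)^i\hat Z .\tag{1}$$
If $N=0$, put $\hat K=1$. Set $\psi_u(w)=n^N\hat K(w_u,w)$ on $\Omega^N$, and $\psi_u=0$ on the rest of $[n]^N$.

Let $\mathcal H$ be the orthogonal sum, over shapes, of the spaces $L^2([n]^N)$ with the uniform probability measure. Place $\psi_u$ in the summand of the shape of $u$. If $u$ is not tame, put $\psi_u=0$.

**Factor.** Take the top $d_0$ eigenvectors $\theta$ of the Gram matrix $(\langle\psi_u,\psi_{u'}\rangle)_{u,u'}$, omitting any with eigenvalue zero. They are columns of $\Theta$. For each such $\theta$ and each $z\in[b]$, give $\Gamma$ the coordinate
$$\theta(u)\,\mathbf 1\{u\text{ is tame},\ \mathrm{dist}_H(u,v)\le r,\ v\text{ is node number }z\text{ of }U(u)\}.$$
Repeat the four steps $q$ times independently and concatenate the results.

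### 4.2 Rewiring supplies the missing symmetry

The time gap bounds the total squared influence of all links on the response at $u$. Hence the boundary links at a random level have small total influence.

For independent links, this would make the response nearly independent of where the neighborhood is attached. For dependent links it does not, because resampling can preserve information such as a community. The key step, Lemma 4, shows that only boundedly many dimensions can be preserved. The response at $u$ is recovered from its values under all reattachments, by a formula with bounded weights $\psi_u$ that do not involve $f$.

Finally, cutting out two neighborhoods of the same shape creates a graph in which they are exactly interchangeable. Lifting in the sense of [2] applies to that graph. It shows that nearly all nodes of one shape respond to reattachment in nearly the same way.

## 5 Conclusions

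Causal link prediction from few interventions needs neither a symmetric graph nor a simple mechanism. For sparse graphs of high entropy, anonymity and a small time gap are enough. The observational law determines a bounded set of factors, and interventions are needed only to learn their coefficients. Since this holds with or without innate traits, the success of a factor model is not by itself evidence that its factors are innate.

## Appendix A. Notation and Background

Logarithms are natural. Distances ignore orientation, and the degree of a node is the number of slots holding it. Sublists keep their indices, and $H\setminus X$ is $H$ without the links indexed by $X$. Kernels act on functions by $(Kg)(w)=\sum_{w'}K(w,w')g(w')$. We use two published results.

**Regression** ([19]; see [20, eq. (4)]). From $M$ independent samples of any pair $(X,Y)\in\mathbb R^p\times[-1,1]$, the Forster–Warmuth estimator $\hat g$ achieves, on a fresh sample,
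$$\mathbb E(\hat g(X)-Y)^2\le\inf_\beta\mathbb E(\langle\beta,X\rangle-Y)^2+2p/M .$$

**Random cubic graphs** [21]. The cubic configuration model is simple with probability bounded away from zero. A uniform simple cubic graph has no nontrivial automorphism with probability $1-o(1)$.

## Appendix B. Proof of Theorem 1

Take $0<\sigma<1-\rho$ and put $\delta=1-\rho/(1-\sigma)>0$. Given $s$, put $\tau=\rho/s\le1-\delta$. For any list $H'$, let $\varphi(H',u,v)$ be the mean of $f(\cdot,u,v)$ over a $\tau$-thinning of $H'$. Then $\varphi$ is anonymous, and
$$h_f(u,v)=\mathbb E[\varphi(H,u,v)\mid G].\tag{2}$$

### B.1 Consequences of the entropy bound

For a law $R$ on lists, define $p_j^R$ from $R$ as $\hat p_j$ was defined from $\hat P$. Write $p_j=p_j^P$.

**Lemma 1.** *Summing over the slots of $H$,*
$$\mathbb E\sum_j\mathrm{KL}(p_j\|p_j^R)\le2\,\mathrm{KL}(P\|R)/\sigma .$$

*Proof.* Assume that the right side is finite, and put $F(S)=\mathrm{KL}(P_S\|R_S)$. By the chain rule, $F$ is increasing, and each slot of a link $i\in S$ contributes at most $F(S)-F(S\setminus i)$ in expectation. For fixed $s$, differentiating the product measure gives
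$$\mathbb E_s\sum_{i\in S}\big(F(S)-F(S\setminus i)\big)=s\,\frac{d}{ds}\mathbb E_sF(S).$$
Average over $s\in[1-\sigma,1]$ and use $0\le F\le\mathrm{KL}(P\|R)$. ∎

**Lemma 2.** *For fixed $C,r,L$, the expected fraction of nodes that are not tame tends to zero as $D\to\infty$, uniformly in $n$ and $P$.*

*Proof.* Let $d_v$ be the degrees in $G$. There are at most $2^{2m+n}$ degree vectors. Each is realized by $(2m)!/\prod d_v!\le\prod(2m/d_v)^{d_v}$ lists. Hence
$$2m\log n-Cn\le\mathrm{Ent}(P)\le 2m+n+2m\log(2m)-\mathbb E\sum_v d_v\log d_v ,$$
so $\mathbb E\sum_v d_v\log d_v\le C'n$ with $C'$ depending only on $C$.

Let $a_i$ be the expected fraction of nodes within distance $i$ in $G$ of a node of degree above $D$. Then $a_0\le2C/D$. For every $y>1$, separating the degrees above and below $y$ gives
$$a_{i+1}\le(1+y)a_i+C'/\log y .$$
By induction, each $a_i$ tends to zero uniformly as $D\to\infty$. Every node that is not tame is counted by $a_{r+L}$. ∎

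We record some counting bounds for fixed $H$ and $\ell$. If $u$ is tame, then $|U(u)|$, $|\mathcal L(u)|$ and $N$ are at most $b$. A node lies in $U(u)$ for at most $b$ tame nodes $u$, because it reaches each of them by a path of length at most $\ell$ through nodes of degree at most $D$. Consequently a link lies in $\mathcal L(u)$ for at most $2b$ tame nodes, and a slot is a boundary slot of at most $b$ tame nodes.

### B.2 Consequences of the time gap

**Lemma 3.** *Fix any list $H'$ and any pair, and omit the pair from the notation.*

(a) $\sum_i\big(\varphi(H')-\varphi(H'\setminus i)\big)^2\le1/(4\delta)$.

(b) *If $X,X'$ are independent copies of a random set of at most $b$ indices, then*
$$\mathbb E|\varphi(H')-\varphi(H'\setminus X)|\le\big(\delta^{-b}\,\mathbb P(X\cap X'\ne\emptyset)\big)^{1/2}.$$

*Proof.* Work in the $L^2$ space of the $\tau$-thinning.

(a) Let $\xi_i$ be the standardized indicator that link $i$ survives. Then $\varphi(H')-\varphi(H'\setminus i)=\sqrt{\tau/(1-\tau)}\,\langle f,\xi_i\rangle$. The $\xi_i$ are centered and orthonormal, and $\mathrm{Var}f\le1/4$. Apply Bessel's inequality.

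(b) Put $\zeta_X=(1-\tau)^{-|X|}\mathbf 1\{\text{all of }X\text{ lapses}\}-1$. Then $\varphi(H'\setminus X)-\varphi(H')=\langle f,\zeta_X\rangle$. With $\epsilon_X$ the sign of this number, the left side of (b) equals
$$\langle f,\mathbb E_X\epsilon_X\zeta_X\rangle\le\|\mathbb E_X\epsilon_X\zeta_X\| .$$
Expand the square of this norm. We have $\langle\zeta_X,\zeta_{X'}\rangle=0$ for disjoint sets, and $\|\zeta_X\|^2\le\delta^{-b}$ always. ∎

### B.3 A reproducing formula

The next lemma assumes nothing about the mixing time of the resampling chain.

**Lemma 4.** *Let $\Omega\subseteq[n]$ and $N\ge1$, and let $\lambda$ be any law on $\Omega^N$. Let $T_j$ resample coordinate $j$ from its conditional law under $\lambda$. Let $\hat T_j$ be sub-Markov kernels that change only coordinate $j$ and have entries at most $A/n$. Put $\Delta_j(w)=\|T_j(w,\cdot)-\hat T_j(w,\cdot)\|_1$ and define $\hat K$ by (1). Then*
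$$|\hat K(w,w')|\le2^JA^tn^{-N},$$
*and every $g:\Omega^N\to[0,1]$ satisfies, in $L^2(\lambda)$,*
$$\|g-\hat Kg\|^2\le16\sum_j\|g-T_jg\|^2+8N^24^{-k}+4^{J+1}tJ\sum_j\mathbb E_\lambda\Delta_j .\tag{3}$$

*Proof.* Fix a sequence $j_1,\dots,j_t$ that covers $[N]$. In a path from $w$ to $w'$, the last update of each coordinate is forced. So there are at most $n^{t-N}$ paths, each of weight at most $(A/n)^t$, and $\hat Z(w,w')\le A^tn^{-N}$. The absolute row sums of $\sum_{i<J}(I-\hat T^t)^i$ are at most $2^J$. This proves the first claim.

Define $T,Z,K$ by (1) with $T_j$ in place of $\hat T_j$. Each $T_j$ is an orthogonal projection in $L^2(\lambda)$, so $0\preceq T\preceq I$. The operator $T^t-Z$ collects the sequences that miss a coordinate, so
$$\|T^t-Z\|\le N(1-1/N)^t\le Ne^{-3k}.$$
Summing a geometric series gives
$$I-K=(I-T^t)^J+\sum_{i<J}(I-T^t)^i(T^t-Z).$$
The last sum has norm at most $8^kNe^{-3k}\le N2^{-k}$.

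Now let $x$ be an eigenvalue of $T$. If $x\ge1-1/(4N)$, then $x^t\ge e^{-k}$, so $(1-x^t)^J\le\exp(-(8/e)^k)\le2^{-k}$. Otherwise $(1-x^t)^{2J}\le1\le4N(1-x)$. Therefore
$$\|(I-T^t)^Jg\|^2\le4^{-k}+4N\langle g,(I-T)g\rangle=4^{-k}+4\sum_j\|g-T_jg\|^2 .$$
Combining the two bounds,
$$\|g-Kg\|^2\le8\sum_j\|g-T_jg\|^2+4N^24^{-k}.\tag{4}$$

Finally, $K$ is a linear combination of products of at most $tJ$ kernels $T_j$, with coefficients of total absolute value at most $2^J$. For one product,
$$T_{j_1}\cdots T_{j_p}-\hat T_{j_1}\cdots\hat T_{j_p}=\sum_{i=1}^p T_{j_1}\cdots T_{j_{i-1}}(T_{j_i}-\hat T_{j_i})\hat T_{j_{i+1}}\cdots\hat T_{j_p}.$$
The factors on the right keep $g$ in $[0,1]$, and the factors on the left contract $L^1(\lambda)$. Hence
$$\|(K-\hat K)g\|_1\le2^JtJ\sum_j\mathbb E_\lambda\Delta_j .$$
Also $|(K-\hat K)g|\le2^{J+1}$. The product of these two bounds controls $\|(K-\hat K)g\|^2$. Together with (4), this gives (3). ∎

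We apply the lemma to the graph. Let $\nu$ be either $\nu_{\rm all}$ or $\nu_{\rm near}^H$, the analogue of $\nu_{\rm near}$ with distances in $H$. For tame $u$, put
$$g_{u,v}(w)=\varphi(H^{u,w},u,v),\qquad w\in[n]^N,$$
and regard $g_{u,v}$ as an element of the summand of $\mathcal H$ containing $\psi_u$.

**Lemma 5.** *For $A>1$ and a constant $c_1=c_1(b,k)$,*
$$\mathbb E\sum_{u\text{ tame}}\sum_v\nu(u,v)\big(\varphi(H,u,v)-\langle\psi_u,g_{u,v}\rangle\big)^2
\le\frac4{\delta L}+8b^24^{-k}+c_1\Big(\frac{4C}{\sigma\log A}+\sqrt{\frac{8C\eta}{\sigma}}+\frac{2CAb}n\Big).\tag{5}$$

*Proof.* Fix $s,S,\ell,u$, so that $H$ has law $P_S$. The inner endpoint of every boundary link is at distance exactly $\ell$ from $u$. Replacing $w_u$ by any $w\in\Omega^N$ therefore preserves $U(u)$, the distances from $u$ within it, the boundary slots, tameness and the weights $\nu(u,\cdot)$.

The sets $\{H^{u,w}:w\in\Omega^N\}$ thus partition the possible values of $H$, and $\hat K$ depends only on the part. Condition on a part where $u$ is tame, and let $\lambda$ be the conditional law of $w_u$. We have
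$$\varphi(H,u,v)=g_{u,v}(w_u),\qquad\langle\psi_u,g_{u,v}\rangle=(\hat Kg_{u,v})(w_u).$$
So the conditional mean squared error is zero if $N=0$, and is bounded by (3) otherwise. We average the three terms of (3). The second is at most $8b^24^{-k}$.

*First term.* Let slot $j$ belong to link $i$. The value $\varphi(H\setminus i,u,v)$ does not depend on slot $j$, and $T_jg_{u,v}$ is the best approximation of $g_{u,v}$ with this property. Hence
$$\|g_{u,v}-T_jg_{u,v}\|^2\le\mathbb E_\lambda\big(\varphi(H,u,v)-\varphi(H\setminus i,u,v)\big)^2 .$$
Remove the conditioning, and then fix $H,u,v$. Boundary links at different levels are distinct, and $\nu$ does not depend on $\ell$. Averaging over $\ell$ and using Lemma 3(a), the first term contributes at most $16/(4\delta L)$.

*Third term.* The row of $T_j$ is $p_j$ conditioned on $\Omega$. The row of $\hat T_j$ is $\tilde p=\min\{\hat p_j,A/n\}\mathbf 1_\Omega$. Conditioning moves $p_j$ by $2p_j(U(u))\le2\|p_j-\tilde p\|_1$, so
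$$\Delta_j\le3\|p_j-\tilde p\|_1\le3\Big(p_j\{y:p_j(y)>A/n\}+\|p_j-\hat p_j\|_1+Ab/n\Big).$$
Since $x\log x\ge-1$, the first quantity in parentheses is at most $(\mathrm{KL}(p_j\|p_j^Q)+1)/\log A$. By Pinsker's inequality, the second is at most $\sqrt{2\,\mathrm{KL}(p_j\|\hat p_j)}$.

There are at most $2Cn$ slots. Each is a boundary slot of at most $b$ tame nodes, and each node has total weight $1/n$. Apply Lemma 1 with $R=Q$ and with $R=\hat P$, using Cauchy–Schwarz for the square roots. This gives the last term of (5), with $c_1=4^{J+1}\cdot3bkJ\cdot3b$. ∎

### B.4 Lifting between nodes of the same shape

A *pointer* $z$ assigns a target $z(u)$ to each tame node. There are two kinds. A pointer of the first kind is a fixed node, $z(u)=z\in[n]$. A pointer of the second kind is a number $z\in[b]$; then $z(u)$ is the node with that number in $U(u)$, or $u$ if there is none.

**Lemma 6.** *Fix $s,H,\ell$, a pointer $z$, and the nonempty set $V_a$ of tame nodes of some shape $a$. Put $g_u=g_{u,z(u)}$, and let $\bar g_{a,z}$ be the average of $g_u$ over $V_a$. For a constant $c_2=c_2(b,\delta)$,*
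$$\sum_{u\in V_a}\|g_u-\bar g_{a,z}\|_{\mathcal H}^2\le c_2\sqrt n .$$

*Proof.* Draw $u,u'\in V_a$ and $w\in[n]^N$ independently and uniformly. By the counting bounds, with probability $1-O(b^2/|V_a|)$ all of the following hold:

- $U(u)$ and $U(u')$ are disjoint, and so are $\mathcal L(u)$ and $\mathcal L(u')$;
- $w$ avoids $U(u)\cup U(u')$;
- $z$ avoids $U(u)\cup U(u')$, if it is of the first kind.

On this event, let $\pi$ exchange the equally numbered nodes of $U(u)$ and $U(u')$ and fix all other nodes. It preserves attributes and sends $(u,z(u))$ to $(u',z(u'))$. It fixes $w$ and every link outside $\mathcal L(u)\cup\mathcal L(u')$. Since the shapes agree, it sends the rewired links of $u$ to the rewired links of $u'$. By anonymity,
$$\varphi\big(H^{u,w}\setminus\mathcal L(u'),u,z(u)\big)=\varphi\big(H^{u',w}\setminus\mathcal L(u),u',z(u')\big).$$

For fixed $u$ and $w$, apply Lemma 3(b) to $H^{u,w}$ and the random set $\mathcal L(u')$. Two copies of this set meet with probability at most $2b^2/|V_a|$. So the left side differs from $g_u(w)$ by at most $(2b^2\delta^{-b}/|V_a|)^{1/2}$ in mean. The same holds for the right side and $g_{u'}(w)$. Hence
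$$\mathbb E|g_u(w)-g_{u'}(w)|\le c_2|V_a|^{-1/2}.$$
The values lie in $[0,1]$, so the mean square obeys the same bound. By Jensen's inequality, the sum in the lemma is at most $c_2|V_a|^{1/2}$. ∎

### B.5 Completing the proof

**One draw.** Let $\bar g_z=(\bar g_{a,z})_a\in\mathcal H$, with zero components for absent shapes. Then $\|\bar g_z\|^2\le\chi$. Define $\Psi:\mathcal H\to L^2([n])$ by $(\Psi g)(u)=\langle\psi_u,g\rangle$, where $[n]$ has the uniform probability measure.

By Lemma 4, $\|\psi_u\|\le c_3:=2^JA^{3bk}$. So $\Psi$ has Hilbert–Schmidt norm at most $c_3$. The eigenvectors chosen in Section 4.1 are its leading left singular vectors. If $\Pi$ projects onto their span, then
$$\|(I-\Pi)\Psi\bar g_z\|^2\le c_3^2\chi/d_0 .\tag{6}$$

For $\nu=\nu_{\rm all}$, put $F(u,v)=(\Pi\Psi\bar g_v)(u)$, with $v$ a pointer of the first kind. Every column of $F$ lies in the range of $\Pi$, and $F(u,v)=0$ if $u$ is not tame.

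For $\nu=\nu_{\rm near}^H$, put $F(u,v)=(\Pi\Psi\bar g_z)(u)$ if $u$ is tame, $\mathrm{dist}_H(u,v)\le r$ and $v$ has number $z$ in $U(u)$. Put $F(u,v)=0$ otherwise. This $F$ is a linear combination of the coordinates of $\Gamma$.

In both cases, for tame $u$ and $(u,v)$ in the support of $\nu$, with $z$ the pointer used,
$$\varphi(H,u,v)-F(u,v)=\big[\varphi(H,u,v)-\langle\psi_u,g_{u,v}\rangle\big]+\langle\psi_u,g_{u,v}-\bar g_z\rangle+\big((I-\Pi)\Psi\bar g_z\big)(u).$$
Bound the three terms by Lemma 5, Lemma 6 and (6). In the first case we average over pointers. In the second we use $\nu(u,v)\le1/n$ and sum over the $b$ pointers. Writing $\alpha$ for the expected fraction of nodes that are not tame, we get
$$\mathbb E\|\varphi(H,\cdot,\cdot)-F\|_\nu^2\le\alpha+3\Big(\text{right side of (5)}+\frac{b\chi c_2c_3^2}{\sqrt n}+\frac{b\chi c_3^2}{d_0}\Big).\tag{7}$$

**Parameters.** Put $\varepsilon_1=\varepsilon/5$, and choose in this order:

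1. $\sigma<\min\{1-\rho,\varepsilon_1/r\}$, which fixes $\delta$;
2. $L$ large;
3. $D$ large, by Lemma 2, which fixes $b,\chi,c_2$;
4. $k$ large, which fixes $c_1$;
5. $A$ large, which fixes $c_3$;
6. $\eta$ small, and $d_0$ and $n_0$ large.

Each choice makes one or more terms of (7) small without affecting the terms already handled. So (7) is at most $\varepsilon_1$ for all $n\ge n_0$. No choice depends on $P$ or $f$.

**Distances in $G$.** On pairs within distance $r$ in $H$, we have $\nu_{\rm near}\le\nu_{\rm near}^H$. The other pairs have expected $\nu_{\rm near}$-mass at most $r\sigma$, since masking must break a given path of length at most $r$. On those pairs $|\varphi-F|\le1$. So the expected squared error under $\nu_{\rm near}$ is at most $2\varepsilon_1$.

**Averaging.** Take $q\ge1/\varepsilon_1$ draws, and let $\bar F$ be the average of their functions $F$. By (2), given $G$, the average of their functions $\varphi$ has mean $h_f$ and entrywise variance at most $1/(4q)$. By convexity,
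$$\mathbb E\|h_f-\bar F\|_{\rm near}^2\le\tfrac92\varepsilon_1,\qquad\mathbb E\|h_f-\bar F\|_{\rm all}^2\le\tfrac52\varepsilon_1$$
for the respective choices of $F$. The first bound is the claim about $\Gamma$.

Let $\Pi_*$ project onto the column space of $\Theta$. The second bound gives $\mathbb E\|(I-\Pi_*)h_f\|_{\rm all}^2\le\varepsilon/2$. The transposed mechanism $f(H,v,u)$ is also anonymous, and $\Theta$ does not depend on the mechanism. So the same bound holds for $h_f(I-\Pi_*)$, and
$$\mathbb E\|h_f-\Pi_*h_f\Pi_*\|_{\rm all}^2=\mathbb E\|(I-\Pi_*)h_f\|_{\rm all}^2+\mathbb E\|\Pi_*h_f(I-\Pi_*)\|_{\rm all}^2\le\varepsilon .$$
The matrix $\Pi_*h_f\Pi_*$ has the form $\Theta W\Theta^\top$.

For $n<n_0$, use the indicators of nodes and of pairs as the embeddings. Padding with zeros, we may take $d=\max\{qbd_0,n_0^2\}$. ∎

## Appendix C. Remaining Proofs

### C.1 Proof of Theorem 2 and Corollary 1

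Apply Theorem 1 with accuracy $\varepsilon'=\varepsilon/(6\kappa)$. Use the $d+d^2$ features
$$X_{uv}=\big(\mathbf 1\{\mathrm{dist}_G(u,v)\le r\}\,\Gamma(u,v),\ \ \mathbf 1\{\mathrm{dist}_G(u,v)>r\}\,\Theta_u\otimes\Theta_v\big).$$
On pairs within distance $r$ we have $\mu_G\le2\kappa\nu_{\rm near}$. On the others, $\mu_G\le\kappa\nu_{\rm all}$. So there is a vector $\beta$, depending only on $G$, $f$ and the embeddings, with
$$\mathbb E\big(\langle\beta,X_{u_0v_0}\rangle-h_f(u_0,v_0)\big)^2\le3\kappa\varepsilon'=\varepsilon/2 .$$
By Assumption 3, the left side is the excess risk of this linear predictor.

Now condition on $G$, the embeddings and the whole array $(Y_{uv})$. The pairs $(X_{u_iv_i},Y_{u_iv_i})$, for $0\le i\le M$, are then independent and identically distributed. The Forster–Warmuth estimator adds at most $2(d+d^2)/M$ to the risk of $\beta$. Take $M\ge4(d+d^2)/\varepsilon$.

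For the corollary, Kraft's inequality gives a law $\hat P\ge\sum_a2^{-|a|}P_a$. It satisfies $\mathrm{KL}(P\|\hat P)\le|a|\log2+\mathrm{KL}(P\|P_a)$ for every $a$. ∎

### C.2 Proof of Theorem 3

The learner draws $B$ from its conditional law given $G$, which preserves the joint law. We will express $h_f$ as the response of an anonymous mechanism on $B$.

**Encoding $G$ in attributes.** Give each link of $G$ a shortest path in $B$ between its endpoints, called its *support*. Color the nodes with $C^2+1$ colors so that distinct nodes within distance two in $B$ get different colors. Extend the attribute of $u$ by its color and by the multiset of color sequences of the supports of the links leaving $u$. The new attributes take at most $C''=C''(C)$ values.

Given any list $H$, follow each recorded color sequence from its node. Discard the sequence if at some step there is not exactly one neighbor of the required color. This defines a multiset $\mathrm{cl}(H)$ of links with supports, in a way that commutes with permutations preserving the new attributes. If $H$ is a sublist of $B$, then $\mathrm{cl}(H)$ consists of the links of $G$ whose support lies in $H$.

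**Factoring the thinning.** We claim that there is $\rho'\in(0,1)$, depending only on $C$ and $\rho$, with the following property. For every sublist $H$ of $B$, some random subset $Z$ of $\mathrm{cl}(H)$ satisfies
$$\mathbb P(Z\supseteq X)=\rho^{|X|}(\rho')^{-|\mathrm{supp}\,X|}\qquad\text{for all }X\subseteq\mathrm{cl}(H),\tag{8}$$
where $\mathrm{supp}\,X$ is the set of links in the supports of $X$.

To construct it, use a signed product measure in which each link of $H$ is on with weight $1/\rho'$ and off with weight $1-1/\rho'$. Then keep, independently with probability $\rho$, each link of $\mathrm{cl}(H)$ whose support is entirely on. This gives a signed law of total mass one that satisfies (8). The weight of $\{Z=X\}$ is a positive multiple of
$$z(I,\mathcal E)=\sum_{O\subseteq I}(\rho'-1)^{|O|}(1-\rho)^{-|\mathcal E_O|}.$$
Here $I=H\setminus\mathrm{supp}\,X$ and $\mathcal E=\mathrm{cl}(H)\setminus X$, and $\mathcal E_O$ consists of the links of $\mathcal E$ whose support meets $O$. It remains to show that $z$ is positive.

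Let $\Lambda=\Lambda(C)$ bound both the number of supports containing a given link of $B$ and the total number of links in those supports. Choose $1-\rho'=(1-\rho)^\Lambda2^{-\Lambda-1}$. We prove by induction on $|I|$ that, for all $I$ and $\mathcal E$ and all $i\in I$,
$$0<\tfrac12z(I\setminus i,\mathcal E)\le z(I,\mathcal E)\le z(I\setminus i,\mathcal E).$$
We have $z(\emptyset,\mathcal E)=1$ and
$$z(I,\mathcal E)=z(I\setminus i,\mathcal E)-(1-\rho')(1-\rho)^{-|\mathcal E_i|}\,z(I\setminus i,\mathcal E\setminus\mathcal E_i).$$
Obtain $I'$ from $I$ by removing $i$ and the supports of $\mathcal E_i$. By the induction hypothesis,
$$0<z(I\setminus i,\mathcal E\setminus\mathcal E_i)\le z(I',\mathcal E\setminus\mathcal E_i)=z(I',\mathcal E)\le2^\Lambda z(I\setminus i,\mathcal E).$$
Substituting this into the recursion completes the induction and proves the claim.

**Reduction to Theorem 1.** For any list $H$, the numbers in (8) determine at most one probability law. Put $f'(H,u,v)=\mathbb Ef(Z,u,v)$ if this law exists, and $f'=0$ otherwise. Then $f'$ is anonymous for the new attributes.

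If $H$ is a $\rho'$-thinning of $B$, then (8) gives $\mathbb P(Z\supseteq X)=\rho^{|X|}$ for every set $X$ of links of $G$. So $Z$ is a $\rho$-thinning of $G$, and $h_f$ is the response of $f'$ on $B$ with retention $\rho'$.

Conditioning on the new attributes raises the deficit of $B$ by at most $n\log C''$ on average. By Markov's inequality, the conditional deficit is at most $2(C+\log C'')n/\varepsilon$ except with probability $\varepsilon/2$. On the exceptional event, the zero approximation has error at most one. Otherwise, apply Theorem 1 with the conditional law of $B$ as both truth and model, with radius $Cr$ and accuracy $\frac\varepsilon2(C+1)^{-Cr}$.

The measure $\nu_{\rm near}$ of $G$ is at most $(C+1)^{Cr}$ times that of $B$ at radius $Cr$. Both conclusions of Theorem 1 follow for $G$, and Section C.1 then applies unchanged. ∎

### C.3 Proof of Proposition 1

The deficit equals $\mathbb E\log(n^{2m}P(G))$. Shuffling links or identifiers preserves $Q$, so it cannot increase the deficit. In the first three cases, before any shuffle, $n^{2m}P(G)$ is at most
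$$\kappa^m,\qquad2^{\kappa n},\qquad\frac{n^{2m}}{(2m)!}\prod_vd_v!\le e^{n+\kappa n},$$
respectively.

In the fourth case $m=kn$. Each choice of a node raises its degree, so a history has probability at most $\kappa^m\prod_vd_v!/(n!)^k$. The sources of the links fix their birth order up to $(k!)^n$ permutations. Hence, after the links are shuffled,
$$n^{2m}P(G)\le n^{2m}\,\frac{(k!)^n}{m!}\cdot\frac{\kappa^m\prod_vd_v!}{(n!)^k}\le(\kappa e^2)^m\prod_vd_v!\,.$$
Take logarithms and expectations. ∎

### C.4 Proof of Proposition 2

In each case we draw the mechanism at random, independently of $G$, and bound the average excess risk. We may assume $\hat Y\in[0,1]$.

1\. Assumption 1 follows from Proposition 1, since conditioning on simplicity multiplies probabilities by a bounded factor. Give each isomorphism class of triples $(H,u,v)$ an independent fair bit, let $f$ return that bit, and put $Y_{uv}=f(G,u,v)$. The oracle has risk zero. If $G$ is asymmetric, the $n^2$ outcomes are independent fair bits. The query is unprobed with probability at least $1-M/n^2$, and the risk is then at least $1/4$.

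2\. Let $f(H,u,v)$ be an independent fair bit for each pair $(u,v)$, regardless of $H$, and argue in the same way.

3\. Fix a large $q$, and take $n$ large and suitably divisible. For each $j\in[q]$, arrange a class of $n/q$ nodes into $N_j$ stars with $s_j=jq^3$ leaves each. Orient the links toward the centers, and shuffle the links and identifiers. The law is uniform on
$$m!\,n!\Big/\prod_jN_j!\,(s_j!)^{N_j}$$
lists, and $\sum_jN_j=n-m$. Using $m!\ge n^me^{-n}$ and $n!\ge n^ne^{-n}$, the deficit is at most $(2+4\log q)n$.

Draw independent fair bits $\xi_1,\dots,\xi_q$. Let $f(H,u,v)=0$ if $u$ is isolated. Otherwise let $f(H,u,v)=\xi_j$, where $\rho s_j$ is closest to the number of links in the component of $u$, with ties resolved downward. Give each pair its own independent thinning.

By Chebyshev's inequality, a thinned star is assigned to the wrong class with probability at most $(\rho q)^{-2}$. A random node is a center with probability at most $q^{-3}$. Let $M\le q/2$. Up to total variation $O_\rho(1/q)$, the probes and the query therefore have outcomes that are independent given the bits, with mean $\rho\xi_j$ when the first node is in class $j$.

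The class of the query is unprobed with probability at least $1/2$. In that case, the mean squared error of any estimate of $\rho\xi_j$ is at least $\rho^2/4$. So the excess risk is at least $\rho^2/8-O_\rho(1/q)$. Take $q=\lfloor e^{(C-2)/4}\rfloor$. ∎

## Appendix D. Limitations and Possible Extensions

The constants are very large. Lemma 2 produces a tower of exponentials whose height grows with $1/\varepsilon$, and we make no claim that the embedding is practical. The gap between this bound and the exponential lower bound of Proposition 2 is open.

Corollary 1 requires a short approximate description of the generating process. We have not determined whether one learner works for all laws satisfying Assumption 1.

Finally, we assume that links lapse independently at the start of the gap and that probes do not interfere. Dense graphs, geometric graphs and unboundedly many rounds of triadic closure lie outside our hypotheses.
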